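# Homoscedasticity as the Least Favourable Case for Quadratic Forms in Repeated Measures Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for split-plot designs with many small groups pool trace estimators computed within the groups, and they are calibrated under a common covariance matrix. These estimators respond to the eigenvalues of the group covariance matrices but not to their eigenvectors. The test statistic responds to both. We ask which relative position of the eigenvectors is worst for the test. For every design and dimension, we show that equal covariance matrices are least favourable in the convex order. They are also least favourable for tail probabilities beyond an explicit point, whose constant is optimal. Consequently, the exact homoscedastic critical value remains valid at every level up to 1%. At every level above $6e^{-5}\approx4.04\%$ this fails for some design. In unbalanced designs the eigenvalues need not be ordered by majorization, and the proofs use a fourth-order trace inequality for matrix products instead.

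**Keywords:** Repeated measures, quadratic forms, isospectral covariance matrices, convex order, trace inequalities.

## 1 Motivation and Introduction

When several groups of subjects are measured repeatedly, the number $d$ of measurements and the number $a$ of groups can both be large compared with the group sizes. Inference is then usually based on a standardized quadratic form. Pauly et al. (2015) developed this approach for one group, and Sattler and Pauly (2018) for several groups of growing size. Sattler (2019) assumed a common covariance matrix in order to admit groups of bounded size. All three procedures are available in the package of Sattler and Hichert (2025).

At the end of his Section 3, Sattler (2019) suggests that it would suffice for the groups to share the traces of the first three powers of their projected covariance matrices. This is not correct as stated, but it points to a question. His estimators use only inner products within groups, so they cannot notice if each group is rotated separately. Such a rotation occurs, for example, when the same pattern of variability appears at different time points in different groups. The quadratic form does change. **Can these unnoticed rotations make the test liberal, or is the homoscedastic model already the worst case?**

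Related robustness results concern groups that differ in scale, as in Box (1954) or, for proportional covariance matrices, Qiu and Zhang (2018). The tail comparisons of Bock et al. (1987), Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015) rest on majorization of the eigenvalues. We will see that majorization fails for the interaction hypothesis in every unbalanced design with at least three groups. Our comparison holds nevertheless, in finite samples and without conditions on the design.

Section 2 fixes the model, and Section 3 compares the null distributions. Section 4 shows where the comparison ends and treats the test with estimated traces. A conclusion follows, and the proofs are collected in the appendix.

## 2 Statistical Model and Hypotheses

We observe independent vectors
$$X_{i,j}\sim\mathcal N_d(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,$$
where $a,d\ge2$ and $N=\sum_i n_i$. The null hypothesis is $T\mu=0$, with $T=T_W\otimes T_S$ for orthogonal projections $T_W$ and $T_S$. Let $J_a$ be the matrix of ones and $P_a=I_a-J_a/a$. Then $P_a\otimes J_d/d$, $J_a/a\otimes P_d$ and $P_a\otimes P_d$ describe the absence of a group, time and interaction effect. All distributions below are null distributions.

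Put
$$S_i=T_S\Sigma_iT_S,\qquad D=\operatorname{diag}(N/n_1,\dots,N/n_a),\qquad B=D^{1/2}T_WD^{1/2},$$
and assume that $B$ and the $S_i$ are nonzero. We distinguish two conditions.

- **Equal traces:** $\operatorname{tr}(S_i^r)$ does not depend on $i$ for $r=1,2,3$. This is the condition proposed by Sattler (2019).
- **Isospectrality:** $S_1,\dots,S_a$ have the same eigenvalues. Equivalently, the traces agree for all $r$.

We write $S=S_1$. A superscript $0$ refers to the homoscedastic model in which every $\Sigma_i$ is replaced by $\Sigma_1$.

## 3 Test Statistic and Its Null Distribution

With $\overline X$ the vector of group means, the statistic is
$$Q_N=N\,\overline X^\top T\,\overline X=\sum_{i,j=1}^a B_{ij}\,Y_i^\top Y_j,\qquad Y_i=\sqrt{n_i}\,T_S(\overline X_i-\mu_i)\sim\mathcal N_d(0,S_i).\tag{1}$$
Let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $(B\otimes I_d)\bigoplus_iS_i$, and let $\lambda_1\ge\lambda_2\ge\dots$ be those of $B\otimes S$. For independent $C_s\sim\chi_1^2$,
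$$Q_N\overset{\mathcal D}{=}\sum_s\ell_sC_s,\qquad Q_N^0\overset{\mathcal D}{=}\sum_s\lambda_sC_s .$$

Under equal traces the two means agree, whereas
$$\operatorname{Var}Q_N=2\sum_{i,j}B_{ij}^2\operatorname{tr}(S_iS_j)=\operatorname{Var}Q_N^0-\sum_{i,j}B_{ij}^2\,\|S_i-S_j\|_F^2.\tag{2}$$
So the homoscedastic variance formula is correct only if $S_i=S_j$ whenever $(T_W)_{ij}\neq0$. For example, take $n_1=n_2$, $T=P_2\otimes I_d$, $\Sigma_1=3I_{d/2}\oplus I_{d/2}$ and $\Sigma_2=I_{d/2}\oplus3I_{d/2}$. As $d\to\infty$, the homoscedastic standardization of $Q_N$ tends to $\mathcal N(0,4/5)$.

The first theorem explains what the homoscedastic formulas describe instead. Let $b_j$ be the eigenvalues of $B$, with orthonormal eigenvectors $w_j=(w_{j1},\dots,w_{ja})^\top$, and let $\sigma_{i1}\ge\dots\ge\sigma_{id}$ be the eigenvalues of $S_i$. Using independent chi-square variables with fractional degrees of freedom, define
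$$Q_N^*=\sum_{i,j=1}^a\sum_{k=1}^d b_j\,\sigma_{ik}\,\chi^2_{w_{ji}^2}.$$
We write $X\le_{cx}Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$.

**Theorem 3.1.** *For arbitrary $\Sigma_1,\dots,\Sigma_a$ we have $Q_N\le_{cx}Q_N^*$. Under equal traces, $Q_N^*$ and $Q_N^0$ have the same first three moments. Under isospectrality they have the same distribution.*

The convex order alone does not compare rejection probabilities. The main result does.

**Theorem 3.2.** *Under isospectrality, the following hold for every design.*

*a) $Q_N\le_{cx}Q_N^0$.*

*b) $\mathbb P(Q_N>x)\le\mathbb P(Q_N^0>x)$ for all $x\ge\mathbb EQ_N^0+4(\lambda_1+\lambda_3)$. This remains true if the same independent centred normal variable is added to both statistics.*

*c) If $\alpha\le0.01$ and $q^0_{1-\alpha}$ is the $(1-\alpha)$-quantile of $Q_N^0$, then $\mathbb P(Q_N>q^0_{1-\alpha})\le\alpha$.*

With $\beta_s=\lambda_s/(\sum_r\lambda_r^2)^{1/2}$, the point in b) lies $2\sqrt2(\beta_1+\beta_3)$ standard deviations above the mean of $Q_N^0$. When $\beta_1\to0$, every fixed level below $1/2$ is therefore eventually covered.

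The next result shows how far majorization reaches.

**Theorem 3.3.** *a) Assume isospectrality, and let $B$ be a multiple of a projection, as it is when the design is balanced or $T_W$ has rank one. Then $(\ell_s)$ is majorized by $(\lambda_s)$, and Theorem 3.2 b) also holds for $x\ge\mathbb EQ_N^0+2(\lambda_1+\lambda_2)$.*

*b) Let $T=P_a\otimes P_3$ with $a\ge3$. For every unbalanced design there are isospectral $S_i$ for which this majorization fails.*

The following inequality takes the place of majorization.

**Theorem 3.4.** *Let $f\in C^4(0,\infty)$. The inequality*
$$\operatorname{tr}f(R^{1/2}VR^{1/2})\le\sum_{j,k}f(r_jv_k)\operatorname{tr}(E_jF_k)\tag{3}$$
*holds for all positive definite matrices with spectral decompositions $R=\sum_jr_jE_j$ and $V=\sum_kv_kF_k$ if and only if $(x^2f'(x))'''\ge0$.*

**Relation to earlier work.** For powers $f(x)=x^r$ with $r\ge1$, (3) is the inequality of Lieb and Thirring (1976). Heinävaara (2026) found a fourth-order comparison between free and classical additive convolution, and Zhao (2026, Theorem 11.24) gave one for free multiplicative convolution. Kumar and Meka (2026, Theorem 9) proved the analogue of (3) for sums of Hermitian matrices and functions with convex second derivative. Theorem 3.4 is the version for products of arbitrary positive definite matrices, and we prove it directly. The idea of deriving tail comparisons from the position of a mode is taken from Bock et al. (1987).

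## 4 Type-I Error

### 4.1 Limits of the comparison

**Theorem 4.1.** *a) For every $\alpha\in(6e^{-5},1)$ there is an isospectral model with $T=P_a\otimes P_3$ such that $\mathbb P(Q_N>q^0_{1-\alpha})>\alpha$.*

*b) The constant $4$ in Theorem 3.2 b) cannot be lowered.*

In particular, rotating one group can push the error rate above 5%, although it reduces the variance.

### 4.2 Estimated traces

Let all $n_i\ge6$. The test of Sattler (2019) is
$$\varphi_N=\mathbf 1\left\{\frac{Q_N-A_1\operatorname{tr}B}{\sqrt{2A_2\operatorname{tr}(B^2)}}>K_{\hat f_P;1-\alpha}\right\},\qquad A_1=\frac{\sum_in_i\sum_j\|T_S(X_{i,j}-\overline X_i)\|^2}{\sum_in_i(n_i-1)}.$$
Here $K_{f;1-\alpha}$ is the $(1-\alpha)$-quantile of $(\chi_f^2-f)/\sqrt{2f}$. The statistics $A_2$ and $\hat f_P$ estimate $\operatorname{tr}(S^2)$ and $f_P=(\sum_s\beta_s^3)^{-2}$.

We use two facts from that paper. First, $A_1$, $A_2$ and $\hat f_P$ are functions of the within-group products $(X_{i,j}-X_{i,k})^\top T_S(X_{i,l}-X_{i,m})$. Second, under homoscedasticity, $A_2/\operatorname{tr}(S^2)\to1$ and $1/\hat f_P-1/f_P\to0$ in probability in each of its five asymptotic frameworks. In all five, $\max(a,n_{\max})\to\infty$.

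**Theorem 4.2.** *Assume isospectrality and one of these frameworks. Then*
$$\limsup\,(\mathbb E\varphi_N-\mathbb E^0\varphi_N)\le0$$
*under either of the following conditions.*

*a) $\liminf\{K_{f_P;1-\alpha}-2\sqrt2(\beta_1+\beta_3)\}>0$. This includes $\beta_1\to0$ with $\alpha<1/2$.*

*b) $\beta_1\to1$ and $\alpha<\mathbb P(\chi_1^2>3)\approx0.083$.*

At the 5% level this covers both regimes for which the test was proposed. We compare with $\mathbb E^0\varphi_N$ because that probability need not tend to $\alpha$. For $T_W=P_a$ and $n_i\equiv n$, the error of $A_1$ adds $(a-1)/(a(n-1))$ to the variance of the standardized statistic, and this does not vanish for fixed $n$. Theorem 4.2 allows for this error.

## 5 Conclusion

Equal traces do not preserve the homoscedastic null distribution. Under that condition, the homoscedastic formulas give the first three moments of a convex majorant of $Q_N$. Under equal spectra this majorant is the homoscedastic distribution itself, and it also dominates the upper tail.

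The largest level up to which its quantiles are valid for all designs lies between $0.01$ and $6e^{-5}$. We have not determined it exactly, and conjecture that it equals the upper bound.

## 6 Appendix

Throughout, $g[x_1,\dots,x_r]$ is a divided difference, $z$ is purely imaginary, and $L_X(z)$ is the continuous logarithm of $\mathbb Ee^{zX}$ with $L_X(0)=0$. The variable $Z$ is standard normal, and random summands are independent.

We start with an example that is used twice.

**Lemma 6.1.** *Let $0<\rho<1/2$, $B_\rho=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$ and $S_1=\operatorname{diag}(1+2\rho,1-2\rho)$. Let $S_2$ be a rotation of $S_1$. Then $M=(B_\rho\otimes I_2)(S_1\oplus S_2)$ satisfies*
$$\det(xI-M)=\prod_{s=1}^4(x-\lambda_s)+\gamma x^2,\qquad\gamma=\tfrac12\rho^2\|S_1-S_2\|_F^2,$$
*where the $\lambda_s$ are the four distinct numbers $(1\pm\rho)(1\pm2\rho)$.*

**Proof.** The quantities $\operatorname{tr}M$, $\det M$ and $\operatorname{tr}M^{-1}$ do not depend on the rotation. Hence only the coefficient $\frac12\{(\operatorname{tr}M)^2-\operatorname{tr}M^2\}$ of $x^2$ can change. By (2), $\operatorname{tr}M^2$ decreases by $2\gamma$. ∎

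**Proof of Theorem 3.4.** Let $\Delta(f)$ be the right side of (3) minus the left side. It vanishes for $f(x)=1,\ x,\ 1/x,\ \log x$. Define
$$\Psi(x)=\Big(\frac{x-x^{-1}}2-\log x\Big)\mathbf 1\{x>1\},\qquad\text{so that}\qquad\Psi'(x)=\frac{(x-1)_+^2}{2x^2}.$$

*Step 1: $\Delta(\Psi)\ge0$.* For $t>0$, set
$$H_t=\max(R^{-1},t),\qquad V_t=\max(V,t),\qquad M_t=H_t^{-1/2}V_tH_t^{-1/2},$$
where the maximum is applied to the eigenvalues. Then $M_t=R^{1/2}VR^{1/2}$ for small $t$, and $M_t=I$ for large $t$. Put $\Gamma_t=\sum_{j:\,1/r_j<t}E_j$. The path is continuous, and for all but finitely many $t$,
$$\dot M_t=H_t^{-1/2}\dot V_tH_t^{-1/2}-\frac1{2t}(\Gamma_tM_t+M_t\Gamma_t),\qquad\dot V_t\ge0.$$
Since $\Psi'\ge0$ and $x\Psi'(x)\le\frac12(x-2+x^{-1})$,
$$-\frac d{dt}\operatorname{tr}\Psi(M_t)\le\frac1t\operatorname{tr}\big(\Gamma_tM_t\Psi'(M_t)\big)\le\frac1{2t}\operatorname{tr}\big(\Gamma_t(M_t-2I+M_t^{-1})\big).$$
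On the range of $\Gamma_t$, the matrix $H_t$ acts as multiplication by $t$. The last expression therefore equals
$$\frac1{2t}\operatorname{tr}\big(\Gamma_t(V_t/t-2I+tV_t^{-1})\big)=\sum_{j,k}\operatorname{tr}(E_jF_k)\,\frac{\mathbf 1\{1/r_j<t<v_k\}}{2t}\Big(\frac{v_k}t-2+\frac t{v_k}\Big).$$
Its integral over $t$ is $\sum_{j,k}\operatorname{tr}(E_jF_k)\Psi(r_jv_k)$, which proves the claim.

*Step 2: sufficiency.* Applying Step 1 to $V/u$ gives
$$m(u):=u\,\Delta\big(\Psi(\cdot/u)\big)\ge0.$$
This function vanishes outside $[\min r_jv_k,\max r_jv_k]$. Put $g=x^2f'$. On that interval, Taylor's formula writes $g$ as a quadratic polynomial plus $\frac12\int g'''(u)(x-u)_+^2\,du$. Divide by $x^2$ and integrate. Up to a linear combination of $1,x,1/x,\log x$, this gives $f(x)=\int g'''(u)\,u\Psi(x/u)\,du$. Hence, also for complex-valued $f$,
$$\Delta(f)=\int g'''(u)\,m(u)\,du.\tag{4}$$

*Step 3: necessity.* Take $R=B_\rho\otimes I_2$ and $V=S_1\oplus S_2$ from Lemma 6.1. The right side of (3) equals $\sum_sf(\lambda_s)$ for every rotation. At $\gamma=0$, the eigenvalues of $M$ have derivatives $-\lambda_s^2/\prod_{r\ne s}(\lambda_s-\lambda_r)$ with respect to $\gamma$. Thus
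$$\Delta(f)=\gamma\,g[\lambda_1,\dots,\lambda_4]+o(\gamma).$$
Letting $\gamma\to0$ and then $\rho\to0$ shows that $g'''(1)\ge0$. Rescaling $V$ gives the same conclusion at every point. ∎

Call a finite sum $c_0+\sum_i\theta_i\chi^2_{k_i}$, with real $c_0$ and $\theta_i,k_i\ge0$, a *chi-square sum*.

**Lemma 6.2.** *Let $X_0,X_1$ be chi-square sums such that*
$$L_{X_1}(z)-L_{X_0}(z)=z^2\int\mathbb Ee^{zU_\omega}\,\pi(d\omega),$$
*where $\pi$ is a finite positive measure and each $U_\omega$ is a chi-square sum with mean at most $c$. Then $X_0\le_{cx}X_1$, and for every $\sigma\ge0$,*
$$\mathbb P(X_0+\sigma Z>x)\le\mathbb P(X_1+\sigma Z>x)\qquad\text{for }x\ge\mathbb EX_1+c.$$

**Proof.** Let $\sigma>0$ first. For a chi-square sum $X$, the variable $Y=X+\sigma Z$ is self-decomposable, so its smooth density $p$ is unimodal (Yamazato, 1978). Differentiating the characteristic function gives
$$xp(x)=c_0p(x)-\sigma^2p'(x)+\sum_ik_i\theta_i\,p_i(x),$$
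where $p_i$ is the density of $Y+\theta_i\chi_2^2$. At a mode we have $p'=0$ and $p_i\le p$, so the mode is at most $\mathbb EY$. Thus $p$ is nonincreasing on $[\mathbb EY,\infty)$.

The hypothesis implies $\mathbb EX_0=\mathbb EX_1$. Let $X_\tau$ be the chi-square sum with $L_{X_\tau}=(1-\tau)L_{X_0}+\tau L_{X_1}$. The continuous integrable function
$$h(x)=\mathbb E(X_1+\sigma Z-x)_+-\mathbb E(X_0+\sigma Z-x)_+$$
has Fourier transform
$$e^{\sigma^2z^2/2}\,\frac{e^{L_{X_1}(z)}-e^{L_{X_0}(z)}}{z^2}=\int_0^1\!\!\int\mathbb Ee^{z(X_\tau+U_\omega+\sigma Z)}\,\pi(d\omega)\,d\tau.$$
So $h$ is a positive mixture of densities that are nonincreasing on $[\mathbb EX_1+c,\infty)$. The inequality $h\ge0$ is the convex order, and $h'\le0$ is the tail inequality. The case $\sigma=0$ follows by taking limits and using right-continuity of the tails. ∎

The proofs of Theorems 3.1, 3.2 and 3.3 a) use only the last expression for $Q_N$ in (1), with $B$ positive semidefinite. For Theorem 3.1 and Theorem 3.2 b) we may also assume that $B$ and the $S_i$ are positive definite, by adding $\varepsilon I$ and letting $\varepsilon\to0$.

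**Proof of Theorem 3.1.** Take $R=B\otimes I_d$ and $V=\bigoplus_iS_i$. Let $E_j=w_jw_j^\top\otimes I_d$, and let $F_{ik}$ project onto the $k$th eigenvector of the block $S_i$. Then $\operatorname{tr}(E_jF_{ik})=w_{ji}^2$. Hence $L_{Q_N^*}(z)-L_{Q_N}(z)=\Delta(f)$ for $f(x)=-\frac12\log(1-2xz)$. For this $f$,
$$g(x)=x^2f'(x)=\frac{zx^2}{1-2xz},\qquad g[x_1,\dots,x_4]=\frac{2z^2}{\prod_{s=1}^4(1-2x_sz)}.\tag{5}$$
The divided difference is $2z^2$ times the characteristic function of $\sum_sx_s\chi_2^2$, a chi-square sum with mean $2\sum_sx_s$. Since $g'''(u)=6g[u,u,u,u]$, identity (4) and Lemma 6.2 give $Q_N\le_{cx}Q_N^*$.

The $r$th cumulant of $Q_N^*$ is $2^{r-1}(r-1)!\sum_i(B^r)_{ii}\operatorname{tr}(S_i^r)$, which proves the second claim. The third follows from $\sum_iw_{ji}^2=1$. ∎

**Proof of Theorem 3.2.** Part a) is contained in Theorem 3.1.

*Part b).* Put
$$\xi(x)=\#\{s:\lambda_s>x\}-\#\{s:\ell_s>x\},\qquad\eta(dx)=x^{-2}\xi(x)\,dx.$$
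Since $\ell_1\le\|B\|\,\|S\|=\lambda_1$, the signed measure $\eta$ has compact support in $(0,\lambda_1]$. Moreover $\Delta(f)=\int x^2f'\,d\eta$ for every continuously differentiable $f$. Therefore $\eta$ annihilates quadratic polynomials, and with $g$ from (5),
$$m(u)=\frac12\int(x-u)_+^2\,\eta(dx)\ge0,\qquad L_{Q_N^0}-L_{Q_N}=\int g\,d\eta.$$

Write $t=\lambda_3$. We claim that, on $(t,\infty)$, all negative values of $\xi$ lie to the left of all positive values. If $\xi(y)<0$, then $\lambda_1\ge\ell_1>y$, so at least two of the $\ell_s$ exceed $y$. For $t<x<y$, at most two of the $\lambda_s$ exceed $x$. Hence $\xi(x)\le0$, as claimed.

Split $g=g_1+g_2$, where
$$g_2(x)=(x-t)_+^2\,\big(g[t,t,x]-g[t,t,t]\big).$$
Then $g_1$ equals $g$ below $t$ and equals the quadratic Taylor polynomial of $g$ at $t$ above it. Taylor's formula gives
$$\int g_1\,d\eta=6\int_0^tg[u,u,u,u]\,m(u)\,du.\tag{6}$$

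Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $(x-t)_+^2\,\eta(dx)$. Put $\nu_0=\nu_-+2m(t)\delta_t$. This positive measure has the same mass $|\nu_+|$ as $\nu_+$, and by the claim it lies to the left of $\nu_+$. Consequently
$$\int g_2\,d\eta=\int g[t,t,x]\,(\nu_+-\nu_0)(dx)=\frac1{|\nu_+|}\iint(x-y)\,g[t,t,y,x]\,\nu_+(dx)\,\nu_0(dy),\tag{7}$$
with $x-y\ge0$ in the integral. If $\nu_+=0$, this term is zero.

In (6) and (7) the weights are nonnegative, and the four nodes sum to at most $2(\lambda_1+\lambda_3)$. By (5), Lemma 6.2 applies with $c=4(\lambda_1+\lambda_3)$.

*Part c).* It suffices to show that $Q_N^0$ exceeds the point in b) with probability greater than $0.01$. Let $(\lambda_s')=(\lambda_1,\lambda_3,\lambda_3,0,\dots)$, $X_0=\sum_s\lambda_s'(C_s-1)$ and $X_1=\sum_s\lambda_s(C_s-1)$. Then
$$L_{X_1}(z)-L_{X_0}(z)=z^2\sum_s\int_{\lambda_s'}^{\lambda_s}\frac{2u}{1-2uz}\,du.$$
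Lemma 6.2 with $c=2\lambda_1$ yields, for $r=\lambda_3/\lambda_1\in[0,1]$,
$$\mathbb P\big(X_1>4(\lambda_1+\lambda_3)\big)\ge G(r):=\mathbb P(\chi_1^2+r\chi_2^2>5+6r).$$

In polar coordinates, $\chi_1^2+r\chi_2^2$ has the distribution of $\chi_3^2\,\{r+(1-r)U^2\}$, with $U$ independent and uniform on $[0,1]$. Set $y=(1-r)/(5+6r)\in[0,1/5]$ and $H(v)=\mathbb P(v\chi_3^2>1)$. Then
$$G=\mathbb E\,H\Big(\tfrac1{11}+y\big(U^2-\tfrac5{11}\big)\Big).$$
The argument of $H$ lies in $[0,1/5]$, where $H'(v)=(2\pi)^{-1/2}v^{-5/2}e^{-1/(2v)}$ is increasing. So $G$ is convex in $y$, and one tangent suffices.

Conditioning on $\chi_1^2$ gives
$$G(r)=\mathbb P(\chi_1^2>5+6r)+\sqrt{2/\pi}\int_0^{\sqrt{5+6r}}\exp\Big(-\frac{u^2}2-3-\frac{5-u^2}{2r}\Big)\,du.$$
Let $\kappa=\sqrt{2/\pi}\,e^{-9/2}\approx0.008864$ and $J=\int_0^3e^{(u^2-9)/4}\,du\approx0.856498$, which is twice Dawson's integral at $3/2$. Direct evaluation, with one integration by parts for the derivative, gives
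$$G(\tfrac23)=\mathbb P(\chi_1^2>9)+\kappa J>0.01029,\qquad|G'(\tfrac23)|=\tfrac98\kappa\,|7J-6|<5\cdot10^{-5}.$$
At this point $|dr/dy|=81/11$. Therefore, for all $r\in[0,1]$,
$$G(r)>0.01029-\tfrac15\cdot\tfrac{81}{11}\cdot5\cdot10^{-5}>0.0102.\qquad∎$$

**Proof of Theorem 3.3.** *Part a).* After scaling, $\Pi=B\otimes I_d$ is a projection, and the $\ell_s$ are the eigenvalues of $\Pi V\Pi$ with $V=\bigoplus_iS_i$. For $t\ge0$ we have $\Pi V\Pi-tI\le\Pi(V-tI)_+\Pi$. Hence
$$\sum_s(\ell_s-t)_+\le\operatorname{tr}B\cdot\operatorname{tr}(S-tI)_+=\sum_s(\lambda_s-t)_+,$$
with equality at $t=0$. This is majorization.

Thus $(\lambda_s)$ is reached from $(\ell_s)$ in finitely many steps, each moving two coordinates $x\ge y$ apart while keeping their sum fixed. All intermediate vectors are majorized by $(\lambda_s)$, so $x+y\le\lambda_1+\lambda_2$. During a step, $L$ changes at the rate
$$\frac{2(x-y)z^2}{(1-2xz)(1-2yz)}.$$
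Lemma 6.2 therefore applies with $c=2(\lambda_1+\lambda_2)$.

*Part b).* If $B$ had only one distinct positive eigenvalue $b$, then $P_aDP_a=bP_a$. This would give $D_{ii}+D_{jj}=2b$ for all $i\ne j$, forcing a balanced design. So $B$ has several distinct positive eigenvalues. Their eigenspaces cannot have pairwise disjoint supports, because no entry of $B$ vanishes. Hence there are unit eigenvectors $w,w'$, with positive eigenvalues $b\neq b'$, and an index $i$ such that $w_iw_i'\ne0$.

Identify the range of $P_3$ with $\mathbb R^2$ and let $S=\operatorname{diag}(b,b')$. Give every group this matrix, but rotate it in group $i$ by the angle $\varepsilon$. Put $M_\varepsilon=(B^{1/2}\otimes I_2)V(B^{1/2}\otimes I_2)$.

The eigenspace of $M_0$ for $t=bb'$ contains $w\otimes e_2$ and $w'\otimes e_1$. The entry of $\dot M_0$ between these vectors is $\pm\sqrt{bb'}\,w_iw_i'(b-b')\neq0$. So the compression $K$ of $\dot M_0$ to this eigenspace is nonzero. First-order eigenvalue perturbation gives
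$$\operatorname{tr}(M_\varepsilon-tI)_++\operatorname{tr}(M_{-\varepsilon}-tI)_+-2\operatorname{tr}(M_0-tI)_+=|\varepsilon|\operatorname{tr}|K|+o(\varepsilon).$$
This is positive for small $\varepsilon\ne0$, so majorization fails for at least one of the two signs. ∎

**Proof of Theorem 4.1.** Let $Q_\gamma$ be the form (1) built from the matrices of Lemma 6.1. Its characteristic function is
$$\phi_\gamma(z)=\Big\{\prod_s(1-2\lambda_sz)+4\gamma z^2\Big\}^{-1/2},\qquad\text{so}\qquad\partial_\gamma\phi_\gamma=-2z^2\phi_\gamma^3.$$
Since $\phi_\gamma^3=O(|z|^{-6})$ uniformly in $\gamma$ and small $\rho$, we may differentiate the inversion formula. For $\sigma\ge0$ this gives
$$\partial_\gamma\mathbb P(Q_\gamma+\sigma Z>x)\big|_{\gamma=0}=2p'(x),\tag{8}$$
where $p$ is the density of $\sigma Z$ plus three independent copies of $Q_0$. As $\rho\to0$, the variable $Q_0$ tends to $\chi_4^2$, and $p'$ converges uniformly to the derivative of the density of $\chi_{12}^2+\sigma Z$.

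*Part a).* Take $\sigma=0$. Because $\mathbb P(\chi_4^2>10)=6e^{-5}<\alpha$, the $(1-\alpha)$-quantile of $\chi_4^2$ lies in $(0,10)$. There the $\chi_{12}^2$ density has positive derivative. Choose $\rho=1/(a-1)$ small and then $\gamma>0$ small. By (8), $Q_\gamma$ exceeds the $(1-\alpha)$-quantile of $Q_0$ with probability greater than $\alpha$.

Now take $T=P_a\otimes P_3$, $n_1=n_2=n$, and $S_i=S_1$ for $i\ge3$. As $n_3=\dots=n_a\to\infty$,
$$\frac{na}{N(a-1)}\,B\to B_\rho\oplus0.$$
The strict inequality therefore persists for large finite $n_3$.

*Part b).* Let $c<4$ and $x=4+2c<12$. The density $p_\sigma$ of $\chi_{12}^2+\sigma Z$ satisfies
$$\sigma^3p_\sigma'(x)\to(12-x)/\sqrt{2\pi}>0\qquad(\sigma\to\infty).$$
Fix a large $\sigma$. As $\rho\to0$, the point $\mathbb EQ_0+c(\lambda_1+\lambda_3)$ tends to $x$. By (8), the comparison between $Q_\gamma+\sigma Z$ and $Q_0+\sigma Z$ fails at that point for small $\rho$ and $\gamma$.

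To realize the normal term in a design, use the construction from a) with $T_W=P_a\oplus I_k$. Give the $k$ new groups the matrix $S_1$ and a common size $n'$. After the same rescaling, they add $\theta\sum_{i>a}\|Y_i\|^2$ to both statistics, where $\theta=na/(n'(a-1))$. Let $k,n'\to\infty$ with $2k\theta^2\operatorname{tr}(S_1^2)\to\sigma^2$. The centred sum tends to $\sigma Z$, and its eigenvalues tend to zero. The strict failure persists for finite $k$ and $n'$. ∎

**Proof of Theorem 4.2.** Put $v_N^2=\operatorname{Var}Q_N^0$ and
$$\widetilde W_N=\frac{Q_N-\mathbb EQ_N}{v_N},\qquad\varepsilon_N=\frac{(A_1-\operatorname{tr}S)\operatorname{tr}B}{v_N},\qquad\hat k_N=K_{\hat f_P;1-\alpha}\sqrt{\frac{A_2}{\operatorname{tr}(S^2)}}.$$
The test rejects when $\widetilde W_N-\varepsilon_N>\hat k_N$. By normality, $(\varepsilon_N,\hat k_N)$ is independent of $\widetilde W_N$. By invariance under separate rotations of the groups, its distribution is the same in both models. Since $K_{f;1-\alpha}$ is continuous in $1/f\in[0,\infty)$, we have $\hat k_N-K_{f_P;1-\alpha}\to0$ in probability.

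The error $\varepsilon_N$ is a weighted sum of independent centred $\chi_1^2$ variables. The largest squared weight, divided by the sum of all squared weights, is at most
$$\frac{n_{\max}^2}{\sum_in_i^2(n_i-1)}\le\min\Big\{\frac1{n_{\max}-1},\frac{n_{\max}^2}a\Big\}\to0.$$
Hence $\varepsilon_N/\sigma_N\to\mathcal N(0,1)$, where $\sigma_N^2=\operatorname{Var}\varepsilon_N$.

Pass to a subsequence that attains the upper limit and along which $\sigma_N\to\sigma\in[0,\infty]$, $K_{f_P;1-\alpha}\to k$, and $\widetilde W_N$ and $\widetilde W_N^0$ converge in distribution to $W$ and $W^0$. This is possible because both variances are at most one. If $\sigma=\infty$, both rejection probabilities tend to $1/2$.

Suppose $\sigma<\infty$. For a quadratic Gaussian polynomial $X$ of unit variance, $\mathbb P(|X-x|\le\delta)\le C\sqrt\delta$ with an absolute constant $C$ (Carbery and Wright, 2001). So $W^0$ has no atoms. Under a), Theorem 3.2 b) passes to the limit at all common continuity points slightly below $k$. Thus
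$$\limsup\mathbb E\varphi_N\le\mathbb P(W+\sigma Z\ge k)\le\mathbb P(W^0+\sigma Z\ge k)=\lim\mathbb E^0\varphi_N.$$

Under b), let $b_1$ be the largest eigenvalue of $B$. Since $\beta_1\to1$, we have $b_1^2/\operatorname{tr}(B^2)\to1$. By (2), replacing $B$ with $b_1w_1w_1^\top$ changes the centred forms by $o_P(v_N)$ in both models. Theorem 3.3 a) applies to this rank-one matrix, and its standardized threshold tends to $\sqrt2$. Since $k=(\chi^2_{1;1-\alpha}-1)/\sqrt2>\sqrt2$, the same chain of inequalities holds. ∎
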